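# Thresholding with Few Mistakes on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In a thresholding graph bandit, a learner samples a signal that is smooth on a graph and must decide which of the $N$ vertices lie above a threshold. With fewer samples than vertices, some mistakes are usually unavoidable. We determine how many, on every weighted graph, up to logarithmic factors. We present PAVE, a polynomial-time, non-adaptive algorithm whose error is within a polylogarithmic factor of that of the best adaptive, computationally unbounded learner, given $O(\log N)$ times more samples and a constant slack in the smoothness. The result covers Laplacian and cut smoothness, with or without noise. Up to these factors, it answers a question of Cesa-Bianchi et al. (2010) on active learning on general graphs. For error bounds proportional to the smoothness, we remove the logarithmic loss in the error altogether. The optimal budget is then governed by the number of small Laplacian eigenvalues or, for cuts, by the shortest approximate description of a labeling.

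## 1 INTRODUCTION

Many sensing and labeling tasks ask which of a large number of items lie above a cut-off. Measurements are costly, while a graph recording which items resemble one another is often free. The hope is to measure a few items and infer the rest.

LeJeune et al. (2020) formalized this as the *thresholding graph bandit* problem and proposed the GrAPL algorithm. Their theory concerns the event that no arm at all is misclassified, and their lower bound is for disjoint cliques. Their experiments measure something else: the fraction of misclassified arms, which can be small long before every arm has been pulled.

When samples are scarce, only the second criterion is informative. On an unweighted graph of bounded degree, flipping one arm changes the smoothness by a constant, so an error-free answer needs $\Omega(N)$ pulls. The basic question is therefore how few mistakes a given graph allows with a given budget. For noiseless binary labels, Cesa-Bianchi et al. (2010) solved this on trees and left optimal, efficient learning on general graphs open.

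In this paper, we answer the question on every weighted graph, up to logarithmic factors. After stating the problem (Section 2), we give a convex program whose solution is a sampling design and a voting rule. We prove that its value tracks the minimax error over all adaptive learners (Theorems 3.1 and 3.2). The loss in the error is $O(\log N)$ for cuts, $O(\log^2N)$ for the Laplacian, and $O(1)$ on planar graphs. We then characterize error bounds proportional to the smoothness, losing only a universal constant in the error on every graph (Theorems 3.5 and 3.7).

## 2 THRESHOLDING GRAPH BANDITS

### 2.1 Counting Mistakes

Let $V$ be a set of $N\ge2$ arms with means $\mu_v$ and independent $R$-sub-Gaussian noise. Given a threshold $\tau$ and a tolerance $\varepsilon>0$, we replace $\mu$ by $(\mu-\tau)/\varepsilon$. The threshold is then $0$, the tolerance is $1$, and the noise level is $\sigma=R/\varepsilon\ge0$. After at most $T$ pulls, the learner returns $\hat y\in\{\pm1\}^V$ and suffers

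$$\mathcal L=\big|\{v:\ |\mu_v|\ge1,\ \hat y_v\ne\operatorname{sign}\mu_v\}\big|.$$

For independent arms, Locatelli et al. (2016) bound the probability of any mistake, and Tao et al. (2019) bound the expected number of mistakes. With kernel or graph structure, Mason et al. (2022) and Thaker et al. (2022) study error-free identification of a level set and of a good arm, respectively.

Throughout, $\ell=\log_2(2N)$, and $c,C$ are positive universal constants that may change from line to line.

### 2.2 Smoothness and Minimax Error

The arms are the vertices of a known graph with weights $W_{uv}\ge0$ and Laplacian $\mathbf L$. For $p\in\{1,2\}$, the *energy* of a signal is

$$\Phi(\mu)=\sum_{\{u,v\}}W_{uv}|\mu_u-\mu_v|^p .$$

For $p=2$ this is $\mu^\top\mathbf L\mu$, and for $p=1$ it is the total variation. On $\pm1$ signals it equals $2^p\operatorname{cut}(\mu)$, where $\operatorname{cut}$ is the total weight of the edges joining different labels. Our benchmark is

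$$M(K,T)=\inf_{\text{learners}}\ \sup_{\Phi(\mu)\le K}\ \mathbb E\,\mathcal L$$

under Gaussian noise of variance $\sigma^2$. The infimum is over all adaptive randomized learners with at most $T$ pulls. As usual for stochastic bandits, $\mu$ is fixed before the learner draws its random bits.

### 2.3 A Deterministic Approach

Guillory and Bilmes (2009) proposed choosing a query set so that every set avoiding it has a large cut relative to its size. Cohen-Addad et al. (2025) gave algorithms and hardness results for that objective. Dasarathy et al. (2015) instead recover a cut exactly, with a budget that grows with its boundary.

Deterministic selection can be far from minimax, however well it is optimized.

**Proposition 2.1.** *Let $\sigma=0$, and let the graph be 3-regular with unit weights and edge expansion $h$. On $\pm1$ signals with at most $3T$ cut edges, every deterministic learner with $T$ pulls makes at least $(N-T)/2$ mistakes in the worst case. Copying the label of one uniformly random arm makes at most $6T/h$ mistakes in expectation.*

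On expanders the gap is of order $N/T$, so a different design criterion is needed.

## 3 PAVE

Our algorithm assigns two probability vectors on $V$ to each arm $v$. The *pool* $D_v$ consists of arms that usually agree with $v$. The *anchor* $P_v$ has almost the same mean reward as the pool under every smooth signal, and it lies where we sample. An anchor can be far from its pool, so one sampled region can serve many others.

Define

$$\mathcal F_K=\{f\in[-1,1]^V:\Phi(f)\le K\},$$

$$\mathcal X_K=\Big\{X=(d(u,v)^p)_{u,v}:\ d\text{ a pseudometric},\ d\le1,\ \sum_{\{u,v\}} W_{uv}X_{uv}\le K\Big\}.$$

Both sets are compact and convex, the second by Minkowski's inequality. For $k\ge1$, let $\Gamma(K,k)$ be the least $z$ for which there are $w\in\mathbb R_+^V$ with $\sum_uw_u=k$ and probability vectors $D_v,P_v$ with $P_v\le w$ coordinatewise, such that

$$\sum_{v,u}D_{vu}X_{vu}\le z\qquad\text{for all }X\in\mathcal X_K,\tag{1}$$

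$$|\langle D_v-P_v,f\rangle|\le\tfrac14\qquad\text{for all }v\in V,\ f\in\mathcal F_K.\tag{2}$$

We call the resulting algorithm **P**ool, **A**nchor, **V**ot**E**.

> **Algorithm 1 (PAVE).** Input: $W,p,K,k,\sigma,\delta$.
>
> 1. Compute $w,D,P$ attaining $\Gamma(K,k)$.
> 2. Set $n=\lceil140k\log(N/\delta)\rceil$ and $s=1+\lfloor256\sigma^2\rfloor$.
> 3. For $t=1,\dots,n$, draw $u_t\sim w/k$ independently and pull it $s$ times. Let $Y_t$ be the sample mean, clipped to $[-1,1]$.
> 4. Output $\hat y_v=\operatorname{sign}\sum_t(P_{vu_t}/w_{u_t})Y_t$.

Separating (1) or (2) means maximizing a linear function over $\mathcal X_K$ or $\mathcal F_K$. This is a linear program for $p=1$ and a second-order cone program for $p=2$. The ellipsoid method therefore performs step 1 to any fixed accuracy in polynomial time. Accuracy $1/32$ suffices and at most doubles the bound below.

### 3.1 Error Upper Bound

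**Theorem 3.1.** *Let $\delta\in(0,1)$. PAVE makes at most $C(1+\sigma^2)k\log(N/\delta)$ pulls. If $\Phi(\mu)\le K$ and the noise is $\sigma$-sub-Gaussian, then $\mathcal L\le16\,\Gamma(K,k)$ with probability at least $1-\delta$.*

### 3.2 Optimality

Our main result is that no learner does much better, on any graph.

**Theorem 3.2.** *For every weighted graph, $p\in\{1,2\}$, $\sigma\ge0$, $K>0$, $T\ge1$ and $k\ge C\big(1+T/(1+\sigma^2)\big)$,*

$$\Gamma(K,k)\le C\ell^{\,p}\min\Big\{M(256K,T),\ \ M(K,T)+\frac{(1+\sigma^2)N}{T}\Big\}.$$

*If the graph excludes a fixed minor, $\ell$ can be replaced by a constant depending only on that minor. If $p=1$, the bound also holds with the supremum in $M$ restricted to $\pm1$ signals.*

**Remark 3.3.** Together, the two theorems show that PAVE, with $C(T+\sigma^2)\log(N/\delta)$ pulls, satisfies

$$\mathcal L\le C\ell^{\,p}M(256K,T)$$

with probability $1-\delta$ whenever $\Phi(\mu)\le K$. This also limits the worst-case benefit of adaptivity and of unbounded computation. The case $p=1$, $\sigma=0$ with $\pm1$ signals answers the question of Cesa-Bianchi et al. (2010), up to the stated factors, for labels fixed in advance.

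**Remark 3.4.** A non-adaptive learner needs either slack in $K$ or an additive term. On a path with one cut edge and no noise, binary search is exact after $O(\log N)$ pulls. Any $T\le N/4$ non-adaptive pulls leave $\Omega(N/T)$ expected mistakes against a uniformly placed cut.

### 3.3 Mistakes per Unit of Energy

A learner that does not know $K$ may seek a bound proportional to the energy of the actual signal, as in Guillory and Bilmes (2009). For such bounds we lose only a constant in the error.

#### 3.3.1 Laplacian Smoothness

Let $p=2$, and let $\mathcal N(\lambda)$ count the eigenvalues of $\mathbf L$ that are at most $\lambda$. Let $T^*(\alpha)$ be the least budget with which some learner guarantees, under Gaussian noise,

$$\mathbb E\,\mathcal L\le\alpha\,\mu^\top\mathbf L\mu+1\qquad\text{for all }\mu\in\mathbb R^V .$$

**Theorem 3.5.** *For every weighted graph and $\alpha>0$, a polynomial-time non-adaptive learner attains*

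$$T^*(\alpha)\le C(1+\sigma^2)\,\mathcal N(48/\alpha)\,\ell^3 .$$

*Conversely, if $\mathcal N(c/\alpha)\ge C\ell$, then*

$$T^*(\alpha)\ge c\,(1+\sigma^2)\,\mathcal N(c/\alpha)/\ell .$$

An eigenvalue count, in the spirit of the effective dimension of Valko et al. (2014), is thus necessary as well as sufficient on every graph. Random sampling for low-dimensional fits is well studied (Puy et al., 2018; Chen and Price, 2019). The additions here are the control of noise at every vertex and the lower bound against adaptive learners.

#### 3.3.2 Cuts

For binary signals we compare the learner with an encoder that sees the entire labeling.

**Definition 3.6.** The *description length* $I(\alpha)$ is the infimum of those $b$ for which there are distributions $Q$ and $(Q_y)_y$ on binary labelings such that, for every binary labeling $y$,

$$\mathrm{KL}(Q_y\|Q)\le b,\qquad \mathbb E_{\hat y\sim Q_y}\big|\{v:\hat y_v\ne y_v\}\big|\le\alpha\operatorname{cut}(y)+1 .$$

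For example, a codebook of $e^b$ labelings achieving this distortion gives $I(\alpha)\le b$.

**Theorem 3.7.** *On every weighted graph, a learner with $\mathbb E\,\mathcal L\le\alpha\operatorname{cut}(\mu)+1$ on all $\pm1$ signals needs $T\ge(1+\sigma^2)I(\alpha)/2$. Conversely, some non-adaptive learner achieves $\mathbb E\,\mathcal L\le C(\alpha\operatorname{cut}(\mu)+1)$ on all $\pm1$ signals with*

$$T\le C(1+\sigma^2\ell)\,(1+I(\alpha))\,\ell^2 .$$

Without noise, vertex labels chosen in advance are therefore nearly as useful as arbitrary adaptive yes/no questions about the whole labeling.

## 4 CONCLUDING REMARKS

We have shown that one convex program determines, up to logarithmic factors and a constant slack in smoothness, the number of mistakes that a graph forces. Its solution is an efficient learner. For bounds proportional to the energy, we identified the optimal budget up to logarithms with a constant loss in the error.

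We do not know the best power of $\ell$ in Theorem 3.2. PAVE takes $K$ as an input, and the learner of Theorem 3.7 is not known to be efficient.

## A USEFUL LEMMAS

Fix a learner with at most $T\ge1$ pulls and Gaussian noise. For $S\subseteq V$, write

$$\kappa=\frac{2T}{1+\sigma^2},\qquad \omega_\mu(S)=\frac{2\,\mathbb E_\mu[\text{number of pulls in }S]}{1+\sigma^2},$$

so that $\omega_\mu(V)\le\kappa$. We identify nonnegative vectors with measures on $V$. The following lemmas are proved in Section G.

**Lemma A.1.** *Let $\mu,\mu'\in[-1,1]^V$ agree outside $S$. Then, for every $v$,*

$$\mathbb P_\mu(\hat y_v=1)+\mathbb P_{\mu'}(\hat y_v=-1)\ge1-\sqrt{\omega_\mu(S)} .$$

**Lemma A.2.** *Let $m>0$, and suppose that $\mathbb E_\mu\mathcal L\le m/2$ for all $\mu\in\mathcal F_{80K}$. Then there are $w^0\in\mathbb R_+^V$ of total mass $k_0=1+9216\kappa$ and probability vectors $D_v$ with $D_{vu}\le w^0_u+1/m$, such that (1) holds with $z=18(16\ell)^pm$.*

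*For graphs excluding a fixed minor, $\ell$ can be replaced by a constant. For $p=1$, the hypothesis is needed only on $\pm1$ signals.*

We also use the coarea identity. For $p=1$ and $h\in[0,1]^V$,

$$\Phi(h)=\int_0^1\operatorname{cut}\{h>t\}\,dt.\tag{3}$$

In particular, some indicator $\mathbf 1\{h>t\}$ with $0\le t<1$ has energy at most $\Phi(h)$. It equals $1$ wherever $h=1$ and vanishes wherever $h=0$.

## B PROOF OF PROPOSITION 2.1

Let $S$ be the set that the learner pulls on the signal $-\mathbf 1$. The signal equal to $-1$ on $S$ and $+1$ elsewhere has at most $3T$ cut edges and produces the same observations. The two signals differ on at least $N-T$ arms, so one of them causes at least $(N-T)/2$ mistakes.

If $A$ is the positive set, copying a random label makes

$$2|A|(N-|A|)/N\le2\min\{|A|,N-|A|\}\le6T/h$$

mistakes in expectation. ∎

## C PROOF OF THEOREM 3.1

Let $f$ be $\mu$ clipped to $[-1,1]$. Then $f\in\mathcal F_K$, and $X_{vu}=(|f_v-f_u|/2)^p$ defines an element of $\mathcal X_K$. By (1), all but at most $4^p\Gamma\le16\Gamma$ arms satisfy $\sum_uD_{vu}X_{vu}\le4^{-p}$.

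Take such an arm with $\mu_v\ge1$; the case $\mu_v\le-1$ is symmetric. Jensen's inequality gives $\sum_uD_{vu}|f_u-1|\le1/2$. Hence $\langle D_v,f\rangle\ge1/2$, and (2) gives $\langle P_v,f\rangle\ge1/4$.

Clipping is 1-Lipschitz, so $|\mathbb E[Y_t\mid u_t]-f_{u_t}|\le\sigma/\sqrt s\le1/16$. Since $P_v\le w$, the independent variables $\xi_t=kP_{vu_t}Y_t/w_{u_t}$ satisfy

$$\mathbb E\xi_t\ge3/16,\qquad|\xi_t|\le k,\qquad\mathbb E\xi_t^2\le k .$$

By Bernstein's inequality, their average falls $1/8$ below its mean with probability at most

$$\exp\Big\{-\frac{n/64}{2k+k/6}\Big\}\le\frac\delta N .$$

A union bound over the arms finishes the proof.

The argument leaves a margin of $1/16$ for errors in (2). An error of $1/32$ in $z$ gives $\mathcal L\le\lfloor16\Gamma+1/2\rfloor\le32\Gamma$. ∎

## D PROOF OF THEOREM 3.2

We turn a good learner into a feasible point of the program. Enlarging $w$ preserves feasibility, so it suffices to obtain total mass at most $C(1+\kappa)$.

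### D.1 Comparison with the Enlarged Class

Let $M'>M(256K,T)$, and fix a learner with expected loss at most $M'$ whenever $\Phi(\mu)\le256K$. Apply Lemma A.2 with $m=128M'$ to obtain $w^0$ and $D$. Set

$$w=32w^0+4\omega_{-\mathbf 1}.$$

It remains to find anchors. Fix $v$. The set $\mathcal F_K$ is convex and symmetric. By the minimax theorem, it is therefore enough to find, for each $f\in\mathcal F_K$, a probability vector $P\le w$ with $\langle D_v-P,f\rangle\le1/4$.

Let $t$ be the largest value of $f$ with $w\{f\ge t\}\ge1$. Choose $P\le w$ supported on $\{f\ge t\}$. Then $\langle P,f\rangle\ge t$ and $w\{f>t\}<1$. Define

$$h=\min\{1,8(f-t)_+\},\qquad H=\{h=1\}=\{f\ge t+1/8\}.$$

The signal $-\mathbf 1+2h$ has energy at most $16^pK\le256K$. It differs from $-\mathbf 1$ only on $\{f>t\}$, whose $\omega_{-\mathbf 1}$-mass is at most $1/4$. Summing Lemma A.1 over $H$ gives $|H|/2\le2M'$, that is, $|H|\le m/32$. Consequently,

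$$D_v(H)\le w^0(H)+|H|/m\le1/16 .$$

Since $f-t\le2$, we conclude that

$$\langle D_v,f\rangle\le t+\tfrac18+2\cdot\tfrac1{16}\le\langle P,f\rangle+\tfrac14 .$$

Thus $\Gamma(K,k)\le C\ell^pM'$. Now let $M'$ decrease to $M(256K,T)$.

### D.2 Comparison with the Same Class

Let $M'>M(K,T)$, and fix a learner with expected loss at most $M'$ whenever $\Phi(\mu)\le K$. Apply Lemma A.2 with $K/80$ in place of $K$ and $m=2M'+N/\kappa$.

Set $w_u=w^0_u+1/m$ and $P=D$. Then (2) holds trivially, and $w$ has mass at most $k_0+\kappa$. If $X\in\mathcal X_K$, then $X/80\in\mathcal X_{K/80}$, so (1) holds with $z=80\cdot18(16\ell)^pm$. Letting $M'$ decrease to $M(K,T)$ gives the second bound.

### D.3 Wrapping Up

The factor $\ell$ entered only through Lemma A.2, which gives the claim about minors. For $p=1$, replace $h$ in Section D.1 by an indicator using (3), keeping $H=\{f\ge t+1/8\}$. Every signal presented to the learner then takes values in $\{\pm1\}$. ∎

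## E PROOF OF THEOREM 3.5

Fix $\lambda>0$ and let $r=\mathcal N(\lambda)$. Let $x_v\in\mathbb R^r$ be the rows of a matrix whose columns are orthonormal eigenvectors for the eigenvalues at most $\lambda$. Their span contains the constants, so

$$\sum_vx_vx_v^\top=\mathbf I,\qquad\frac1N\le\|x_v\|^2\le1,\qquad\sum_{\{u,v\}} W_{uv}\|x_u-x_v\|^2\le\lambda r .$$

### E.1 Groups without Influential Arms

We remove arms of high leverage, an idea related to the reweighting of Cohen et al. (2015). Put

$$\eta=\frac1{64N\ell},\qquad\Lambda=2r\log(1+1/\eta),\qquad A_U=\eta\mathbf I+\sum_{v\in U}x_vx_v^\top .$$

Starting from $U=U_0$, repeatedly delete any $v\in U$ with $x_v^\top A_U^{-1}x_v>\Lambda/|U_0|$. Each deletion multiplies $\det A_U$ by less than $e^{-\Lambda/|U_0|}$. The determinant stays in $[\eta^r,(1+\eta)^r]$, so at most $|U_0|/2$ arms are deleted.

Begin with $U_0=V$ and recurse on the deleted arms. This partitions $V$ into at most $\ell$ groups $U$, each satisfying

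$$x_v^\top A_U^{-1}x_v\le\Lambda/|U|\qquad\text{for all }v\in U.\tag{4}$$

### E.2 The Upper Bound

In each group, draw $n=\lceil C\Lambda\ell\rceil$ independent uniform arms $u_t$ and form $Y_t$ as in Algorithm 1. With $a=|U|/n$, set

$$\hat A=\eta\mathbf I+a\sum_tx_{u_t}x_{u_t}^\top,\qquad\hat\theta=a\hat A^{-1}\sum_tx_{u_t}Y_t .$$

Predict $\operatorname{sign}\langle x_v,\hat\theta\rangle$ for $v\in U$. In total this takes $O((1+\sigma^2)r\ell^3)$ pulls.

Let $f_u=\mathbb E[Y_t\mid u_t=u]$. The noise law is the same on all arms, so $f_u$ is a fixed 1-Lipschitz function of $\mu_u$. Hence $\Phi(f)\le\Phi(\mu)$. Also, $f_v\operatorname{sign}\mu_v\ge15/16$ whenever $|\mu_v|\ge1$. Orthogonal projection gives

$$f_v=\langle x_v,\theta\rangle+e_v,\qquad\|\theta\|^2\le N,\qquad\|e\|^2\le\Phi(\mu)/\lambda .$$

We can write $\hat\theta-\theta=b+\zeta$, where

$$b=\hat A^{-1}\Big(a\sum_tx_{u_t}e_{u_t}-\eta\theta\Big),\qquad\zeta=a\hat A^{-1}\sum_tx_{u_t}(Y_t-f_{u_t}).$$

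We use the matrix Chernoff bound (Tropp, 2012). A sum of independent positive semidefinite $r\times r$ matrices of norm at most $B$, with mean $\mathbf I$, dominates $\mathbf I/2$ except with probability $re^{-1/(8B)}$. By (4), it follows that $\hat A\succeq A_U/2$ except with probability $re^{-n/(8(1+\Lambda))}$.

On this event, because least squares is an orthogonal projection,

$$\sum_{v\in U}\langle x_v,b\rangle^2\le2b^\top\hat Ab\le2\Big(a\sum_te_{u_t}^2+\eta N\Big).$$

The right side has expectation $2\sum_{v\in U}e_v^2+2\eta N$.

Given the design, $\langle x_v,\zeta\rangle$ is a linear combination of the variables $Y_t-f_{u_t}$. Its squared coefficients sum to at most $a\,x_v^\top\hat A^{-1}x_v\le2\Lambda/n$. By Hoeffding's inequality, its absolute value reaches $1/4$ with probability at most $2e^{-n/(64\Lambda)}$.

For $C$ large, these two kinds of failure contribute at most $1/2$ to the expected loss. Any other mistake requires $|e_v|\ge1/4$ or $|\langle x_v,b\rangle|\ge1/4$. The groups are disjoint, so

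$$\mathbb E\,\mathcal L\le16\|e\|^2+32\|e\|^2+32\eta N\ell+\tfrac12\le48\Phi(\mu)/\lambda+1 .$$

Take $\lambda=48/\alpha$.

### E.3 The Lower Bound

We localize the spectral embedding with a Lipschitz cutoff, a device also used by Lee et al. (2014). Let

$$V_j=\{v:2^{-j-1}<\|x_v\|\le2^{-j}\},\qquad r_j=\sum_{v\in V_j}\|x_v\|^2 .$$

At most $\ell$ of these sets are nonempty, $\sum_jr_j=r$, and $|V_j|\ge4^jr_j$.

Let $\psi$ equal $1$ on $[1/2,1]$, vanish outside $(1/4,2)$, and be linear in between. Set

$$z^j_v=\psi(2^j\|x_v\|)x_v,\qquad E_j=\sum_{\{u,v\}} W_{uv}\|z^j_u-z^j_v\|^2 .$$

The map $x\mapsto\psi(2^j\|x\|)x$ is 3-Lipschitz, and for each $x$ it is nonzero for at most three values of $j$. Therefore $\sum_jE_j\le54\lambda r$. By averaging, some $j$ satisfies both $r_j\ge r/(4\ell)$ and $E_j\le216\lambda r_j$.

For this $j$, draw $\mu_v=2^{j+1}\langle z^j_v,g\rangle$ with $g$ standard Gaussian. The covariance $\Sigma$ has diagonal entries at most $4$, and larger than $1$ on $V_j$. Moreover,

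$$\mathbb E\,\Phi(\mu)\le864\lambda|V_j|,\qquad\|\Sigma\|\le4^{j+1}\le4|V_j|/r_j .$$

Under adaptive sampling the posterior stays Gaussian, with covariance $\Sigma_t\preceq\Sigma$. A pull of $u$ lowers its trace by

$$\frac{(\Sigma_t^2)_{uu}}{(\Sigma_t)_{uu}+\sigma^2}\le\frac{4\|\Sigma\|}{1+\sigma^2},$$

where $0/0=0$. If $T\le(1+\sigma^2)r_j/64$, the total decrease is at most $|V_j|/4$. At least half of $V_j$ then retains variance at least $1/2$.

The expected sum of squared posterior means equals the expected decrease of the trace. So, in expectation, at least $|V_j|/4$ arms have variance at least $1/2$ and posterior mean in $[-1,1]$. Each of them is a mistake with conditional probability at least $c_0$, the standard normal tail probability at $2\sqrt2$.

The guarantee defining $T^*(\alpha)$ would now imply

$$c_0|V_j|/4\le864\alpha\lambda|V_j|+1 .$$

Take $\lambda=c_0/(6912\alpha)$. Since $|V_j|\ge r/(4\ell)$, the inequality fails when $r\ge C\ell$. Hence $T>(1+\sigma^2)r/(256\ell)$. ∎

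## F PROOF OF THEOREM 3.7

### F.1 A Learner Is a Description

Let $Q_y$ be the law of the learner's output on the signal $y$. If $\sigma>1$, let $Q$ be that law on the zero signal. The chain rule gives $\mathrm{KL}(Q_y\|Q)\le T/(2\sigma^2)$.

If $\sigma\le1$, simulate the learner from exact labels by adding the noise ourselves. Let $Q$ be the output law when these labels are replaced by fair coins. Then $Q_y\le2^TQ$, so $\mathrm{KL}(Q_y\|Q)\le T\log2$. In both cases $I(\alpha)\le2T/(1+\sigma^2)$.

### F.2 Learning a Constant Fraction

Write labels in $\{0,1\}$, and assume for now that queries are exact. Take $Q,Q_y$ from Definition 3.6 with $b=I(\alpha)+1$, and let $n=\lceil80b\rceil$.

For a random labeling $g$ and a set $S$, let $\operatorname{err}_v(g,S)$ be the Bayes error of predicting $g_v$ from $g_S$. We claim that for every random $g$ and nonempty $U\subseteq V$, some fixed $S$ with $|S|\le n$ satisfies

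$$\sum_{v\in U}\operatorname{err}_v(g,S)\le2\big(\alpha\,\mathbb E\operatorname{cut}(g)+1+b|U|/n\big).\tag{5}$$

To see this, run randomized weighted majority (Littlestone and Warmuth, 1994) on $n$ independent uniform arms of $U$. The experts are labelings with initial weights $Q$, and a weight is halved at each mistake.

Let $A$ be the sum of the predictor's error probabilities. The final total weight is at most $e^{-A/2}$. By Jensen's inequality it is at least $e^{-b}2^{-A'}$, where $A'$ is the mean number of mistakes of an expert drawn from $Q_g$. Thus $A\le2A'+2b$.

Finally, $\mathbb EA'\le n(\alpha\,\mathbb E\operatorname{cut}(g)+1)/|U|$. Fixing the best round and the best realization of the earlier arms proves (5).

### F.3 Halving the Bayes Error

The last term of (5) is too large when mistakes are already rare. We make them frequent by adding independent copies modulo 2, as in the XOR lemmas of complexity theory.

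Fix a prior on $y$ and a query set $S$. Write

$$\bar K=\mathbb E\operatorname{cut}(y),\qquad e(S)=\sum_v\operatorname{err}_v(y,S).$$

Let $y'$ be a conditionally independent copy of $y$ given $y_S$. Set $Z=y\oplus y'$ and $q_v=\mathbb P(Z_v=1)\le1/2$. Then

$$\operatorname{err}_v(y,S)\le q_v\le2\operatorname{err}_v(y,S),\qquad\sum_{\{u,v\}} W_{uv}|q_u-q_v|\le\mathbb E\operatorname{cut}(Z)\le2\bar K .$$

A learner who knows $y_S$ can generate $y'$. Hence, for every $S'$,

$$\operatorname{err}_v(y,S\cup S')\le\operatorname{err}_v(Z,S').\tag{6}$$

Let $J=\lceil\log_2N\rceil$. For $0\le j\le J$, choose $t_j\in[2^{-j-1},2^{-j}]$ minimizing $\operatorname{cut}\{q>t_j\}$. By (3), $\sum_j2^{-j}\operatorname{cut}\{q>t_j\}\le4\bar K$. The disjoint sets $U_j=\{t_{j+1}<q\le t_j\}$, for $j<J$, therefore satisfy

$$\sum_j2^{-j}\operatorname{cut}(U_j)\le12\bar K .$$

The arms outside them have $q_v\le1/N$.

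Let $g^j$ be the sum modulo 2 of $2^j$ independent copies of $Z$, set to zero outside $U_j$. Each edge lies inside at most one $U_j$, so

$$\sum_j2^{-j}\,\mathbb E\operatorname{cut}(g^j)\le12\bar K+\mathbb E\operatorname{cut}(Z)\le14\bar K.\tag{7}$$

Apply (5) to $g^j$ and $U_j$, obtaining $S_j$. For $v\in U_j$, put $e'_v=\operatorname{err}_v(Z,S_j)\le2^{-j}$.

Revealing every copy separately on $S_j$ can only help to predict $g^j_v$. Given this information the copies are independent, and their biases multiply. Thus

$$\operatorname{err}_v(g^j,S_j)\ge\tfrac12\big(1-(1-2e'_v)^{2^j}\big)\ge\tfrac25\,2^je'_v,$$

where we used $(1-e^{-2x})/2\ge2x/5$ on $[0,1]$. Combining this with (5) gives

$$\sum_{v\in U_j}e'_v\le5\cdot2^{-j}\big(\alpha\,\mathbb E\operatorname{cut}(g^j)+1+|U_j|/80\big).$$

We also have $\sum_j2^{-j}|U_j|\le4\sum_vq_v\le8e(S)$. Summing over $j$ and using (6) and (7), we obtain

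$$e\Big(S\cup\bigcup_jS_j\Big)\le\tfrac12e(S)+70\alpha\bar K+11 .$$

### F.4 Wrapping Up

Iterate $J$ times from the empty set. For every prior, some set of at most $nJ^2$ arms then has Bayes loss at most $140\alpha\bar K+23$.

Consider the finite game in which one player chooses such a set and a decoder, the other chooses $y$, and the payoff is $\mathcal L-140\alpha\operatorname{cut}(y)$. The minimax theorem gives a randomized non-adaptive learner with $\mathbb E\,\mathcal L\le140\alpha\operatorname{cut}(y)+23$ for every $y$.

With noise, repeat each query $\lceil C(1+\sigma^2\ell)\rceil$ times. All queried labels are then read correctly with probability at least $1-1/N$, which adds at most one to the expected loss. ∎

## G PROOF OF LEMMAS

### G.1 Proof of Lemma A.1

It suffices to bound the total variation distance between the two transcripts by $\sqrt{\omega_\mu(S)}$. Let $n_S$ be the expected number of pulls in $S$ under $\mu$.

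The runs can be coupled until $S$ is first pulled, so the distance is at most $\min\{1,n_S\}\le\sqrt{n_S}$. This handles $\sigma\le1$. For $\sigma>1$, the KL divergence is at most $2n_S/\sigma^2$, and Pinsker's inequality gives the bound $\sqrt{n_S}/\sigma\le\sqrt{\omega_\mu(S)}$. ∎

### G.2 Proof of Lemma A.2

The admissible pairs $(w^0,D)$ form a compact convex set, and the left side of (1) is bilinear. By the minimax theorem, we may choose the pair separately for each $X=d^p\in\mathcal X_K$. Fix such a $d$, and let $B(v,r)$ denote its closed balls.

**Local radii.** We adapt the facility-location radii of Mettu and Plaxton (2003). Set $\theta=(4\ell)^pm/(32\kappa)$ and

$$\phi(j)=\begin{cases}\min\{1,(\theta/j)^{1/p}\},&j<m,\\0,&j\ge m.\end{cases}$$

Let $a_v(j)$ be the least $r\ge0$ with $|B(v,r)|\ge j$, and define

$$\rho_v=\min_{1\le j\le N}\max\{a_v(j),\phi(j)\}\in[0,1].$$

Each $a_v(j)$ is 1-Lipschitz in $v$, so $\rho$ is too. The radii have two properties.

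1. If $0\le r<\rho_v$, then $j=|B(v,r)|$ satisfies $j<m$ and $j\rho_v^p\le\theta$. Indeed, $a_v(j)<\rho_v$ forces $\phi(j)\ge\rho_v$.
2. If $\rho_v<1$, then $j=|B(v,\rho_v)|$ satisfies $j\ge m$ or $j\rho_v^p\ge\theta$. Indeed, $j$ is at least the minimizing index and $\phi$ is nonincreasing, so $\phi(j)\le\rho_v$.

We will show that

$$\sum_v\rho_v^p\le18(8\ell)^pm.\tag{8}$$

**Pools from radii.** Assume (8). Then $\sum_u(2\rho_u)^p/\theta\le9216\kappa$, so we can choose $w^0$ of mass $k_0$ with $w^0_u\ge(2\rho_u)^p/\theta$.

Suppose $\rho_v<1$. Starting at $v'=v$, move to any $u\in B(v',\rho_{v'})$ with $\rho_u<\rho_{v'}/2$, for as long as one exists. The final ball $B(v',\rho_{v'})$ lies in $B(v,2\rho_v)$, and all its points satisfy $2\rho_u\ge\rho_{v'}$.

By property 2, the capacities $w^0_u+1/m$ sum to at least one on this ball. Choose $D_v$ supported there. If instead $\rho_v=1$, take $D_v=w^0/k_0$. In both cases $\sum_uD_{vu}X_{vu}\le(2\rho_v)^p$, and summing over $v$ proves the lemma. It remains to prove (8).

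**Separated clusters.** For $j\ge0$, let

$$V_j=\{v:2^{-j-1}<\rho_v\le2^{-j}\},\qquad\delta_j=\frac{2^{-j}}{8\ell}.$$

Keep only the indices $j$ in one residue class modulo 3 that carries at least a third of $\sum_v\rho_v^p$.

Within each retained $V_j$ we grow balls (Awerbuch, 1985; Leighton and Rao, 1999). Let $U$ be the set of unprocessed points, and pick $v\in U$. Take the least integer $t\ge0$ with

$$|U\cap B(v,2\delta_j(t+1))|\le2\,|U\cap B(v,2\delta_jt)| .$$

Necessarily $t\le\log_2N$. Make the inner set a cluster, delete the outer set from $U$, and repeat.

The clusters cover at least half of $V_j$ and are more than $2\delta_j$ apart. Each lies in a ball of radius $2^{-j-2}$ around a point of $V_j$.

For a cluster $C_i$ at level $j$, put $\pi_i=\delta_j^p\le1/2$. Property 1 and the coverage give

$$|C_i|<m,\qquad\pi_i|C_i|\le\frac{\theta}{(4\ell)^p}=\frac m{32\kappa},\qquad\sum_i\pi_i|C_i|\ge\frac{\sum_v\rho_v^p}{6(8\ell)^p}.\tag{9}$$

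Define the bump $h_i(u)=(1-d(u,C_i)/\delta_j)_+$, with support $S_i$. Supports at the same level are disjoint. At level $j$ they lie in $\{2^{-j-2}<\rho<2^{-j+1}\}$, so supports at different retained levels are disjoint as well. Each edge thus meets at most two supports, and

$$\sum_i\pi_i\Phi(h_i)\le2\sum_{\{u,v\}} W_{uv}d(u,v)^p\le2K.\tag{10}$$

For $p=1$, we may use (3) to replace each $h_i$ by an indicator.

**A hard prior.** Draw independent $x_i\sim\mathrm{Bernoulli}(\pi_i)$, and set $\mu^x=-\mathbf 1+2\sum_ix_ih_i\in[-1,1]^V$. Since each edge meets at most two supports,

$$\Phi(\mu^x)\le8\sum_ix_i\Phi(h_i).$$

We bound $\sum_i\pi_i|C_i|$ by considering three kinds of cluster.

First, consider clusters with $\Phi(h_i)>2K$. By (10), their probabilities $\pi_i$ sum to at most one, so they contribute at most $m$.

Second, consider clusters with $\mathbb E_x\,\omega_{\mu^x}(S_i)>1/32$. The supports are disjoint, so there are at most $32\kappa$ of them. By (9), they also contribute at most $m$.

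For each remaining cluster, let

$$G_i=\Big\{\sum_{i'\ne i}x_{i'}\Phi(h_{i'})\le8K\Big\}.$$

This event is independent of $x_i$ and has probability at least $3/4$. On $G_i$ we have $\mu^x\in\mathcal F_{80K}$ for both values of $x_i$. Also,

$$\mathbb E[\omega_{\mu^x}(S_i)\mid x_i=0]\le1/16 .$$

As in Assouad's method, condition on the other coordinates of $x$ and apply Lemma A.1. Both values of $x_i$ have probability at least $\pi_i$. By Jensen's inequality, each $v\in C_i$ satisfies

$$\mathbb P(G_i\text{ occurs and }v\text{ is misclassified})\ge\pi_i\Big(\tfrac34-\sqrt{\tfrac1{16}}\Big)=\frac{\pi_i}2 .$$

By hypothesis, $\mathbb E[\mathcal L\,\mathbf 1\{\mu^x\in\mathcal F_{80K}\}]\le m/2$. The remaining clusters therefore contribute at most $m$. Altogether $\sum_i\pi_i|C_i|\le3m$, and (9) yields (8).

**Excluded minors.** Replace $d$ by the shortest-path pseudometric with edge lengths $d(u,v)$, truncated at 1. This can only increase $X$, and it leaves $X$ unchanged on edges.

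We use the padded decomposition theorem (Klein et al., 1993; Fakcharoenphol and Talwar, 2003). It provides $\beta\ge1$, depending only on the excluded minor, with the following property. For all edge lengths and all $\Delta>0$, there is a random partition into cells of diameter at most $\Delta$ in which each ball of radius $\Delta/\beta$ lies in one cell with probability at least $1/2$.

Take $\Delta=2^{-j-2}$ and a partition in which this happens for the balls around at least half of $V_j$. Grouping these points by cell gives clusters with all the properties used above, with $\beta$ in place of $\ell$. The rest of the proof is unchanged. ∎
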